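# Doubly Robust Domain Adaptation with Many Subgroups: How Small Can They Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the domain adaptation framework of Zhou, Li, Wang, Cai and Liu (2026), subgroups of an unlabeled target population are linked only through their target coefficients. Each subgroup has its own log-linear density ratio model and its own outcome model, one of which must be correct. We ask how small the subgroups can be.

Suppose there are $M$ subgroups, each with $n$ source and $n$ target observations, and let $N=Mn$. We assume bounded data and nuisance coefficients, overlap, well-conditioned sub-Gaussian features and an analytic outcome link. A second-order remainder is negligible only when $n\gg\sqrt N$. We show that, with a fixed number of nuisance features, $n\gtrsim\log M$ suffices to estimate a common target mean at rate $N^{-1/2}$. If $n=o(\log M)$, no estimator attains any polynomial rate.

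For one covariate and a linear outcome model, we also determine the minimax error below this threshold. For any fixed $a<1$, it is $M^{-\Theta(1/\log\log M)}$ throughout the range $6\log\log M\le n\le(\log M)^a$. For smaller $n$, down to a constant, it is $\exp(-e^{\Theta(n)})$. By contrast, $n=2$ gives rate $N^{-1/2}$ when the linear outcome model is known to be correct. Further results cover sparse high-dimensional target coefficients and a growing number of nuisance features.

**Keywords:** Covariate shift; double robustness; incidental parameters; knowledge transfer; minimax lower bound; polynomial interpolation.

## 1 Introduction

### 1.1 Background

Risk models are often needed for a population in which no outcomes have been recorded. Zhou et al. (2026) study this problem when the population has a majority and a minority subgroup. Their method, AIMS, corrects covariate shift within each subgroup and then uses the majority coefficient as an offset for the minority. The subgroups need not share a density ratio or an outcome regression. Even the identity of the correct nuisance model may differ between them.

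The benefit of transfer depends on how accurately the majority coefficient can be learned. But a large group is usually heterogeneous too. The protein collection in their application, for instance, spreads 8,754 mutations over 301 proteins, and they name multiple sources as a direction for further work. It is natural to impose their assumptions on a finer partition, into $M$ subgroups of size $n$.

Their guarantee does not survive much refinement. Each debiased coordinate carries a remainder $\Delta$ of order $s_{\rm nui}\log(q)/n$ or larger, where $s_{\rm nui}$ is the nuisance sparsity and $q$ is the target dimension. Averaging over subgroups reduces the noise to $N^{-1/2}$ and leaves the bound on the remainder unchanged. That bound is negligible only if $n\gg\sqrt N$. We determine how far any method can relax this requirement.

### 1.2 Related literature

For a single population, estimation with one correct high-dimensional nuisance model is studied by Tan (2020), Smucler et al. (2019) and Liu et al. (2023). These analyses also leave second-order remainders. Cai and Guo (2017) show that such a remainder is unavoidable in sparse regression. Our Proposition 1 is a product version of that kind of mixture argument.

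Subgroup-specific nuisances are incidental parameters in the sense of Neyman and Scott (1948). In likelihood models, Bonhomme et al. (2024) construct moments that are orthogonal to any chosen order $k$, which permits $M=o(n^k)$. Beyhum et al. (2026), building on Dhaene and Weidner (2023), obtain exponentially small bias for average effects in panel models with a specified outcome likelihood. Here the covariate laws are unknown and one nuisance function is unrestricted.

The closest work to our first estimator is Bonhomme et al. (2026). They build orthogonal moments of a chosen order from rooted trees and independent copies of the data, in the tradition of Robins et al. (2008). We use the same kind of expansion. We add bounds that are uniform in the order and the dimension, and a safeguard for a misspecified model. Fitting the two nuisances on separate samples follows Newey and Robins (2018).

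Chamberlain (2010) shows that a common parameter can be unidentified in short binary panels. Our main lower bound is a quantitative result of that type. It uses the duality between matched mixtures and polynomial approximation (Lepski et al., 1999; Wu and Yang, 2016). Our second estimator combines the exchange of observations used in conditional likelihood (Andersen, 1970) with a greedy subset-sum construction familiar from additive combinatorics (Tao and Vu, 2006).

### 1.3 Our contribution

Our main result concerns a target mean shared by all subgroups, with one covariate and a linear outcome model. Under Assumptions 1 and 2 below, the minimax error for large $M$ is as follows, where $a<1$ is fixed.

| Subgroup size | Minimax error |
|---|---|
| $n\ge C\log M$ | $\Theta(N^{-1/2})$ |
| $6\log\log M\le n\le(\log M)^a$ | $M^{-\Theta(1/\log\log M)}$ |
| $C\le n\le6\log\log M$ | $\exp(-e^{\Theta(n)})$ |

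The middle row is a plateau: $n$ can grow exponentially without changing the order of the exponent. The table follows from three theorems.

1. **Attaining the pooled rate (Theorem 1).** With $d$ nuisance features and any link allowed by Assumption 2, the remainder is negligible once $n\gtrsim d\min(d,\log N)\log N$. When $M\gtrsim n\log q$ and $s_\beta^2\log q\ll N$, a well-conditioned $s_\beta$-sparse target coefficient is estimated at the supervised rate $\sqrt{s_\beta\log(q)/N}$.
2. **A lower bound for small subgroups (Theorem 2).** It holds even when the subgroups share the target mean exactly, their target covariate law is common and known, and every density ratio model is correct.
3. **A matching estimator (Theorem 3).** For one covariate and a linear outcome model, it turns $O(K)$ observations into $2^K$ interpolation nodes and has doubly exponentially small bias.

Proposition 1 adds that, when $M\gg n$, the pooled rate requires $n\gtrsim d$ even if each density ratio depends on a single feature.

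## 2 Formulation of the Problem

Let $Z=(X^\top,W^\top)^\top$, where $X\in\mathbb R^q$ contains the risk factors and $W$ contains auxiliary covariates. In subgroup $r\in\{1,\dots,M\}$ we observe $n$ source draws $(Z,Y)\sim P_r$ and $n$ target draws $Z'\sim Q_r$. All draws are independent. We call the $i$th source draw together with the $i$th target draw a *pair*.

Let $h_r^\star$ be the density of $Q_r$ with respect to the source law of $Z$. The regression $m_r^\star(z)=\mathbb E(Y\mid Z=z)$ is the same in the source and target of subgroup $r$. With features $\Phi=\phi(Z)\in\mathbb R^d$, the working models are $\exp(\Phi^\top\alpha_r)$ for $h_r^\star$ and $b(\Phi^\top\gamma_r)$ for $m_r^\star$.

Put $v_r=\mathbb E_{Q_r}\{Xm_r^\star(Z)\}$. For a known link $g$, the target coefficient $\bar\beta$ solves

$$\sum_{r=1}^M\big[v_r-\mathbb E_{Q_r}\{Xg(X^\top\bar\beta)\}\big]=0.\tag{1}$$

If the subgroups share a coefficient, every summand vanishes at that coefficient.

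The *common mean problem* is the special case in which $X\equiv1$, $g$ is the identity, $\phi(Z)=(1,W^\top)^\top$ and $v_1=\dots=v_M=\theta$. It is the most favorable case for transfer, since the target is a scalar and all subgroup contrasts are zero.

## 3 Method

Throughout, $B\ge30$ is a known bound, made precise in Section 4.

### 3.1 Subgroups of at least logarithmic size

The bias of a doubly robust moment is the integrated product of the two nuisance errors. If the nuisances are fitted on independent samples, it is enough that the correctly specified fit be nearly unbiased.

Fix a subgroup. Take $(\ell,\xi)=(\exp,\phi(Z'))$ for the density ratio and $(\ell,\xi)=(b,Y\Phi)$ for the outcome. In either case, the coefficient of a correct model is a root of

$$F(x)=\mathbb E\{\Phi\ell(\Phi^\top x)-\xi\}.$$

Given a pilot value $x_0$, let $D_j(z)=\ell^{(j)}(\phi(z)^\top x_0)/j!$. A block of pairs with empirical mean $\widehat{\mathbb E}$ defines

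$$
\begin{aligned}
\widehat\Psi_0&=-\eta\,\widehat{\mathbb E}(\Phi D_0-\xi),\\
\widehat\Psi_j(a_1,\dots,a_j)&=\mathbb I(j=1)a_1-\eta\,\widehat{\mathbb E}\Big(\Phi D_j\prod_{i=1}^j\Phi^\top a_i\Big),\qquad j\ge1.
\end{aligned}
$$

Their means $\Psi_j$ are the Taylor coefficients of $x\mapsto x-\eta F(x_0+x)$.

Give each vertex of an ordered rooted tree $\tau$ its own block. If the root has subtrees $\tau_1,\dots,\tau_j$, define $\hat a_\tau=\widehat\Psi_j(\hat a_{\tau_1},\dots,\hat a_{\tau_j})$ using the root's block. For an ordered forest $\pi=(\tau_1,\dots,\tau_j)$ with $|\pi|$ vertices, again on distinct blocks, define

$$\hat f_\pi(z)=D_j(z)\prod_{i=1}^j\phi(z)^\top\hat a_{\tau_i}.$$

The tuning values $\eta,\kappa,\varepsilon$ are specified in Section S.1.

**Algorithm 1: Nearly unbiased nuisance fit**

*Input:* an order $L$, and $5L$ disjoint blocks of $n_b=\lfloor n/(11L)\rfloor$ pairs.

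1. On each of $2L$ blocks, run stochastic gradient descent for $F$ from $0$, with steps $\eta/(2\kappa i)$ and projection onto $\{\|x\|_2\le B\}$. Let $x_0$ be an output within $\varepsilon/12$ of more than $L$ outputs, or $0$ if there is none.
2. Compute $\widehat\Psi_0$ on $2L$ new blocks. Unless at least $L$ of these vectors have norm at most $\varepsilon/4$, output $\hat f=0$ and stop.
3. For each forest with $1\le|\pi|\le L$, let $\bar f_\pi$ average $\lfloor L/|\pi|\rfloor$ copies of $\hat f_\pi$, computed on disjoint subsets of the last $L$ blocks.

*Output:* $\hat f=\tilde f$, where $\tilde f=D_0+\sum_\pi\bar f_\pi$.

Run the algorithm on disjoint data to obtain $\hat h$ and $\hat m$. Let $\hat v_r$ be the average over the remaining pairs of

$$X\hat h(Z)\{Y-\hat m(Z)\}+X'\hat m(Z').$$

For a high-dimensional target, clip each coordinate of $\hat v_r$ to $[-T,T]$, where $T=2B^2\sqrt{M/\{n\log(2q)\}}$, and let $\hat v$ be the average over $r$. With $G'=g$ and $\widehat{\mathbb E}_{\mathcal T}$ the mean over all target draws, set

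$$\hat\beta\in\arg\min_\beta\ \widehat{\mathbb E}_{\mathcal T}G(X^\top\beta)-\hat v^\top\beta+\lambda\|\beta\|_1.\tag{2}$$

### 3.2 Smaller subgroups

Now consider the common mean problem with scalar $W$ and $b(u)=u$. Under the density ratio model, exchanging a source position with a target position multiplies an integrand by an exponential in the unknown slope. With $K$ possible exchanges we obtain $2^K$ exponentials, which can be combined by interpolation.

Fix $K\ge1$ and put $\epsilon=2^{-2^K}$. Partition $[-B,B]$ into $J\le3B/\epsilon$ intervals, called cells, of length at most $\epsilon$. A *design* is a list of cells $H=(A_0,\dots,A_j)$ with $0\le j\le K$. It has the following real variables, called slots:

- $w_0$ and $z_k,\tilde z_k$ for $1\le k\le K$, all attached to $A_0$;
- $w_k,\tilde w_k$, attached to $A_k$, for $1\le k\le j$.

Let $\chi$ indicate that every slot lies in its cell. For $U,V\subseteq\{1,\dots,j\}$, define

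$$\sigma_U=\sum_{k\in U}(w_k-z_k),\qquad \tilde\sigma_V=\sum_{k\in V}(\tilde w_k-\tilde z_k),$$

$$t_V(w)=w-w_0+\tilde\sigma_V,\qquad \omega_V(w)=\prod_U\frac{t_V(w)-\sigma_U}{12BK}.$$

The design *covers* a cell $A$ if $|\omega_V(w)|\le\epsilon$ for some $V$ when $w$ is the midpoint of $A$ and all slots are at their cell midpoints. Fix one such $V$ for each covered cell. The design is *admissible* if no $A_k$ with $k\ge1$ is covered by $(A_0,\dots,A_{k-1})$. For admissible designs, Section S.4 shows that the $\sigma_U$ are distinct when $\chi=1$. Let $\mathcal L_U$ be the Lagrange basis polynomials for these nodes.

Assign a separate pair to each slot. For a set $I$ of slots, write $f[I]$ for a function $f$ evaluated using the target draw at slots in $I$ and the source draw elsewhere. Let

$$I_0=\{z_1,\dots,z_K,\tilde w_1,\dots,\tilde w_j\}.$$

Form $I_{U,V}$ from $I_0$ by adding $w_0$, replacing $z_k$ by $w_k$ for $k\in U$, and replacing $\tilde w_k$ by $\tilde z_k$ for $k\in V$.

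**Algorithm 2: Subset-sum interpolation**

*Input:* $4K+4$ pairs from each subgroup. Steps 1–3 are performed for every subgroup and every admissible design.

1. Set $\hat\mu=\chi[I_0]$. On a covered cell, set $\hat h(w)=\sum_U\{\chi\,\mathcal L_U(t_V(w))\}[I_{U,V}]$. Elsewhere set $\hat h(w)=0$.
2. From two new source draws, set $\hat e=(W_1-W_2)^2$ and
$$\hat m(w)=(W_1-W_2)\{Y_1(w-W_2)-Y_2(w-W_1)\}.$$
3. From one new pair, compute
$$T_1=\hat h(W)\{\hat eY-\hat m(W)\}+\hat\mu\hat m(W'),\qquad T_2=\hat\mu\hat e,\qquad \hat u=\hat\mu\,\mathbb I(W'\text{ is not covered}).$$
4. Write ${\rm av}$ for the average over subgroups, and put $\mu_*=(BJ)^{-2K-1}\{\epsilon^2/(BJ^2)\}^K$. Select a design with ${\rm av}(\hat\mu)\ge\mu_*/2$ and ${\rm av}(\hat u)\le2\epsilon\,{\rm av}(\hat\mu)$.

*Output:* $\hat\theta={\rm av}(T_1)/{\rm av}(T_2)$, or $0$ if this is undefined.

## 4 Theoretical Justification

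The first assumption is the subgroup-wise double robustness of Zhou et al. (2026), with bounded coefficients.

**Assumption 1.** For each $r$, either $h_r^\star=\exp(\phi^\top\alpha_r)$ with $\|\alpha_r\|_2\le B$, or $m_r^\star=b(\phi^\top\gamma_r)$ with $\|\gamma_r\|_2\le B$. Which of the two holds is unknown and may depend on $r$.

**Assumption 2.** Under each $P_r$:

1. $|Y|$, $\|X\|_\infty$, $\|\Phi\|_\infty$ and $h_r^\star(Z)$ are at most $B$.
2. For unit vectors $a$, $\mathbb E(a^\top\Phi)^2\ge1/B$ and $\|a^\top\Phi\|_{L^k}\le B\sqrt k$ for all $k\ge1$.

In addition, $b'>0$ and $|b^{(k)}(u)|\le B^{k+1}k!\,e^{|u|}$ for all $k\ge0$ and all $u$.

The identity, logistic and exponential links qualify. The next assumption is needed only for (2).

**Assumption 3.** The link $g$ has a positive continuous derivative. A solution of (1) satisfies $\|\bar\beta\|_0\le s_\beta$ and $|X^\top\bar\beta|\le B$. Also $M^{-1}\sum_r\mathbb E_{Q_r}XX^\top\succeq I/B$.

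Constants $c,C>0$ may change between occurrences and depend only on $B,b,g$ unless stated otherwise. The minimax error $\mathcal R(M,n,d)$ is the infimum of all $\rho$ for which some estimator satisfies $\mathbb P(|\hat\theta-\theta|\le\rho)\ge4/5$ in every common mean problem obeying Assumptions 1 and 2.

**Lemma 1.** Under Assumptions 1 and 2, let $L\ge1$ be an integer with

$$n\ge C_0\,d\min(d,L)\,L,\tag{3}$$

where $C_0$ is a sufficiently large constant. Then, for every subgroup $r$ and coordinate $l$,

$$|\mathbb E\hat v_{rl}-v_{rl}|\le Ce^{-cL},\qquad \mathbb E(\hat v_{rl}-v_{rl})^2\le C(n^{-1}+e^{-cL}).$$

**Theorem 1.** Suppose Assumptions 1 and 2 and condition (3) hold.

(a) $\mathcal R(M,n,d)\le C(N^{-1/2}+e^{-cL})$.

(b) Suppose also that Assumption 3 holds and $M\ge n\log(2q)$. Take $\lambda=C\{\sqrt{\log(2q)/N}+e^{-cL}\}$ for suitable constants. If $s_\beta\lambda$ is below a sufficiently small constant, then with probability at least $1-1/(5q)$,

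$$\|\hat\beta-\bar\beta\|_2\le C\sqrt{s_\beta}\,\lambda.$$

Taking $L\asymp\log N$ makes the exponential term negligible. Part (b) requires neither a shared coefficient nor sparse calibration coefficients or precision matrices.

**Remark 1 (Transfer to a minority).** Suppose the $M$ subgroups form the majority, and a minority coefficient $\bar\beta^{[0]}$ differs from $\bar\beta$ in $k$ coordinates. Use $\hat\beta$ as the offset in Algorithm 2 of Zhou et al. (2026), which hard-thresholds the estimated contrast at a level $\tau$. If the debiased minority vector has sup-norm error at most $\tau/2$, coordinate $l$ of the result has error at most $\min(|\bar\beta^{[0]}_l-\hat\beta_l|,3\tau/2)$. The total error is therefore at most $\frac32\sqrt k\,\tau+\|\hat\beta-\bar\beta\|_2$. Under Theorem 1(b) with $L\asymp\log N$, the majority thus enters this bound through its full size $N$.

We now turn to smaller subgroups.

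**Theorem 2.** There is an absolute constant $C$ such that, for every link $b$ allowed by Assumption 2, all $M,n\ge1$ and all integers $d,K\ge2$,

$$\mathcal R(M,n,d)\ge\exp(-C^Kn)\,M^{-1/K}\qquad\text{and}\qquad \mathcal R(M,n,d)\ge\exp(-C^n).$$

Both bounds hold even if $Y$ is binary, every density ratio model is correct, and all $Q_r$ equal one known law.

The second bound does not involve $M$. For fixed $n$, uniformly consistent estimation is therefore impossible, however many subgroups share the mean.

**Theorem 3.** Let $b(u)=u$. If $n\ge4K+4$ and $\log M\ge CK2^K$ for a sufficiently large $C$, then Algorithm 2 gives

$$\mathcal R(M,n,2)\le C^K\,2^{-2^K}.$$

Here the laws $Q_r$ may be unknown and unrelated to one another.

**Corollary 1.** Let $b(u)=u$, fix $a\in(0,1)$ and write $\mathcal R=\mathcal R(M,n,2)$. For all sufficiently large $M$, with constants that may also depend on $a$:

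1. If $n\ge C\log M$, then $cN^{-1/2}\le\mathcal R\le CN^{-1/2}$.
2. If $6\log\log M\le n\le(\log M)^a$, then $M^{-C/\log\log M}\le\mathcal R\le M^{-c/\log\log M}$.
3. If $C\le n\le6\log\log M$, then $\exp(-e^{Cn})\le\mathcal R\le\exp(-e^{cn})$.

**Remark 2 (The cost of robustness).** Suppose the linear outcome model is correct in every subgroup. The bounded statistics in Step 2 of Algorithm 2 then satisfy $\mathbb E\hat m(W')=\theta\,\mathbb E\hat e$ and $\mathbb E\hat e\ge2/B$. The ratio of their sums over $M\lfloor n/2\rfloor$ independent copies has error $O_p(N^{-1/2})$ for every $n\ge2$. The slow rates in Corollary 1 thus come entirely from allowing the outcome model to fail.

The last bound concerns the nuisance dimension.

**Proposition 1.** For all integers $1\le s<d$,

$$\mathcal R(M,n,d)\ge\frac1{16}\min\Big\{\frac sn\log\Big(1+\sqrt{\frac d{Ms^2}}\Big),\ \frac1s\Big\}.$$

This holds even if every density ratio model is correct with at most $s$ nonzero slopes.

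When $d\ge(Ms^2)^2$ and $s^2\log d\le n$, the bound is of order $s\log(d)/n$. This is the order of the nuisance term in the AIMS remainder, where $\log d\asymp\log q$. In that regime pooling cannot reduce it.

**Corollary 2.** Let $d\ge2$ and let $b$ be any link allowed by Assumption 2.

1. If $n=o(\log M)$, then $\mathcal R(M,n,d)\ge M^{-o(1)}$.
2. If $M/n\to\infty$, then $\mathcal R(M,n,d)=O(N^{-1/2})$ requires $d+\log M=O(n)$.
3. For $N\ge3$, the rate $N^{-1/2}$ is attained when $n\ge Cd\min(d,\log N)\log N$. For fixed $d$, it is attained when $n\ge C_d\log(2M)$.

## 5 Discussion

With a fixed number of nuisance features, the assumptions behind AIMS support full pooling down to subgroups of logarithmic size, and no further. Below that size the obstacle is a handful of rare covariate values. A single subgroup almost never shows all of them, so a change in the common mean can be hidden among the values it misses.

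Some questions remain open. Our upper bound below the threshold covers one covariate and a linear outcome model. Even there, the orders of the exponents are not matched when $n=(\log M)^{1-o(1)}$ and $n=o(\log M)$. For growing $d$, the conditions in Corollary 2 differ by logarithmic factors. Finally, both estimators have large constants. They establish what is attainable, and we have not evaluated them numerically.

## Supplement: Proofs

### S.1 Proof of Lemma 1

Fix a subgroup. Function norms and inner products refer to its source law.

**Constants.** On the ball $\mathcal A=\{\|x\|_2\le B\}$, sub-Gaussianity bounds every fixed moment of $e^{|\Phi^\top x|}$. Hence $\nabla F(x)=\mathbb E\{\ell'(\Phi^\top x)\Phi\Phi^\top\}\preceq CI$.

For a large constant $C'$ and unit $a$, Cauchy–Schwarz gives $\mathbb E\{(a^\top\Phi)^2\mathbb I(|\Phi^\top x|>C')\}\le1/(2B)$. Since $\ell'$ is bounded below on $[-C',C']$, also $\nabla F(x)\succeq cI$. Choose constants $\eta\le1$ and $\kappa\le1/2$ such that

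$$2\kappa I\preceq\eta\nabla F\preceq I\quad\text{on }\mathcal A.$$

Let $\Lambda=\sqrt{\min(d,L)}$. Take $x,x'\in\mathcal A$, unit vectors $a_0,\dots,a_j$ and $1\le j\le L+1$. Hölder's inequality with exponents $16,16,8j,\dots,8j$ gives

$$
\begin{aligned}
&\Big\|B^{j+1}e^{|\Phi^\top x|+|\Phi^\top x'|}(1+|a_0^\top\Phi|)\prod_{i=1}^ja_i^\top\Phi\Big\|_{L^4}\\
&\qquad\le CB^{2j+1}\min(8j,d)^{j/2}\le A_0(A_0\Lambda)^{j-1}
\end{aligned}\tag{S.1}
$$

for a constant $A_0\ge1$. The last step bounds one factor $\sqrt{\min(8j,d)}$ by $3^j$ and the others by $4\Lambda$. The inequality controls both the Taylor coefficients and the Lagrange remainders of $\ell$. Set

$$A=2A_0^2,\qquad \rho=\frac{\kappa}{8A\Lambda},\qquad \varepsilon=\frac{\kappa\rho}4.$$

By (3), $d/(n_b\varepsilon^2)$ is below any prescribed constant when $C_0$ is large.

**Step 1: bounds on trees.** Condition on $x_0$. Define

$$\zeta=\max(1,2\|\Psi_0\|_2/\varepsilon),\qquad w_0=\varepsilon,\quad w_1=1-\kappa,\quad w_j=(A\Lambda)^{j-1}\ \ (j\ge2).$$

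We have $\|\Psi_1\|\le1-2\kappa$, and the right side of (S.1) is at most $w_j/2$ for $j\ge2$. Adding the squared norm of the mean to the $d$ coordinate variances gives, for $1\le j\le L$,

$$\mathbb E\|\widehat\Psi_0\|_2^2\le\zeta^2w_0^2,\qquad \mathbb E\|\widehat\Psi_j(a_1,\dots,a_j)\|_2^2\le w_j^2\prod_{i=1}^j\|a_i\|_2^2.\tag{S.2}$$

A single direction has no factor $d$. For $0\le j\le L$,

$${\rm Var}\{a_0^\top\widehat\Psi_j(a_1,\dots,a_j)\}\le\frac{Cw_j^2}{n_b\varepsilon^2}\prod_{i=0}^j\|a_i\|_2^2.\tag{S.3}$$

Let $\mathsf w(\tau)$ be the product of $w_{j(v)}$ over the vertices $v$ of $\tau$, where $j(v)$ counts children. For a forest of $j$ trees, put $\mathsf w(\pi)=(A\Lambda)^{j-1}\prod_i\mathsf w(\tau_i)$. With $t=(1-\kappa/2)^{-1}$,

$$\sum_{j\ge0}w_j\rho^j\le\frac{\kappa\rho}4+(1-\kappa)\rho+\frac{\kappa\rho}4=\frac\rho t.$$

Induction on the height gives $\sum_\tau t^{|\tau|}\mathsf w(\tau)\le\rho$. Summing over nonempty forests,

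$$\sum_\pi t^{|\pi|}\mathsf w(\pi)\le\sum_{j\ge1}(A\Lambda)^{j-1}\rho^j\le2\rho.\tag{S.4}$$

**Step 2: the fit is bounded even under misspecification.** Independence of the blocks, together with (S.1), (S.2) and (S.4), gives $\mathbb E(\|\tilde f\|_{L^4}^2\mid x_0)\le C\zeta^{2L}$.

If $\zeta>1$, a block with $\|\widehat\Psi_0\|_2\le\varepsilon/4$ deviates from its mean by at least $\zeta\varepsilon/4$. By Chebyshev's inequality this has probability at most $1/(16\zeta^2)$. The check in Step 2 of Algorithm 1 therefore passes with probability at most $4^L(16\zeta^2)^{-L}$. Given $x_0$, the check is independent of $\tilde f$. Thus, for every $x_0$,

$$\mathbb E(\|\hat f\|_{L^4}^2\mid x_0)\le C.\tag{S.5}$$

**Step 3: the pilot.** In Steps 3–5, suppose the model is correct, with coefficient $x^\star$ and function $f^\star$. The mean squared errors of the gradient iterates satisfy $e_{i+1}\le(1-2/i)e_i+Cd/i^2$, so $e_i\le Cd/i$. Each run therefore ends within $\varepsilon/24$ of $x^\star$ with probability at least $15/16$.

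With probability at least $1-4^{-L}$, more than $L$ runs do so. Then $\|x_0-x^\star\|_2\le\varepsilon/8$, by the usual confidence boosting argument (Hsu and Sabato, 2016). Call such an $x_0$ good. For a good pilot, $\|\Psi_0\|_2\le\varepsilon/8$, so $\zeta=1$ and the check fails with probability at most $4^{-L}$.

**Step 4: bias given a good pilot.** The polynomial $\Psi(x)=\sum_{j\le L}\Psi_j(x,\dots,x)$ is Lipschitz on $\{\|x\|_2\le\rho\}$, with constant at most

$$1-\kappa+\sum_{j\ge2}j(\kappa/8)^{j-1}\le1-\kappa/2.$$

Define $a_\tau$ by the tree recursion with $\Psi_j$ in place of $\widehat\Psi_j$. Independence gives $\mathbb E\hat a_\tau=a_\tau$. Let $a$ be the sum of $a_\tau$ over all trees whose vertices have at most $L$ children. This sum converges absolutely, $\|a\|_2\le\rho$, and $a=\Psi(a)$.

Put $y=x^\star-x_0$. Since $F(x^\star)=0$, Taylor's theorem and (S.1) give $\|\Psi(y)-y\|_2\le C8^{-L}$. The contraction property then gives $\|a-y\|_2\le C8^{-L}$.

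Let $S(x)=\sum_{j\le L}D_j(\phi^\top x)^j$. By (S.1), $S$ is $C$-Lipschitz from the $\rho$-ball into $L^2$, and $\|S(y)-f^\star\|_{L^2}\le C8^{-L}$. The difference $S(a)-\mathbb E\tilde f$ involves only forests with more than $L$ vertices, so its norm is at most $Ct^{-L}$ by (S.4). Hence $\|\mathbb E\tilde f-f^\star\|_{L^2}\le Ce^{-cL}$.

**Step 5: variance given a good pilot.** Fix $u$ with $\|u\|_{L^2}=1$ and a forest $\pi$ of $j$ trees. The scalar $\langle u,\hat f_\pi\rangle$ is the contraction of a tree of *symmetric* multilinear forms. Each vertex $v$ carries the form $a_0^\top\widehat\Psi_{j(v)}(a_1,\dots,a_{j(v)})$. One additional vertex joins the roots and carries the deterministic form $\mathbb E(uD_j\prod_i\Phi^\top a_i)$, whose norm is at most $A_0(A\Lambda)^{j-1}$.

Deleting a vertex $v$ of $\pi$ leaves $j(v)+1$ components. Each contracts to a vector, and these vectors are independent of one another and of the block at $v$. By symmetry, (S.2) applies whichever argument of a form is left open. The product of their mean squared norms is therefore at most $A_0^2\mathsf w(\pi)^2/w_{j(v)}^2$. The Efron–Stein inequality over blocks and (S.3) give

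$${\rm Var}\langle u,\hat f_\pi\rangle\le\frac{C|\pi|\,\mathsf w(\pi)^2}{n_b\varepsilon^2}.$$

Since $\bar f_\pi$ averages at least $L/(2|\pi|)$ independent copies, (S.4) yields

$${\rm sd}\langle u,\tilde f\rangle\le\frac{C\sum_\pi|\pi|\,\mathsf w(\pi)}{\varepsilon\sqrt{n_bL}}\le\frac C{\sqrt n}.$$

By (S.5) and Step 3, a bad pilot or a failed check contributes at most $C4^{-L}$ to the first two moments. Thus, unconditionally and for every $u\in L^2$,

$$
\begin{aligned}
|\mathbb E\langle u,\hat f-f^\star\rangle|&\le Ce^{-cL}\|u\|_{L^2},\\
\mathbb E\langle u,\hat f-f^\star\rangle^2&\le C(n^{-1}+e^{-cL})\|u\|_{L^2}^2.
\end{aligned}\tag{S.6}
$$

**Step 6: the doubly robust moment.** Direct calculation gives

$$\mathbb E(\hat v_{rl}\mid\hat h,\hat m)-v_{rl}=-\langle X_l(\hat h-h_r^\star),\hat m-m_r^\star\rangle.$$

Apply (S.6) to a correctly specified fit, conditionally on the other fit, whose norm is controlled by (S.5). This bounds the first two moments of the right side as required.

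At least $n/11$ pairs remain for evaluation. The conditional variance of $\hat v_{rl}$ is therefore at most $Cn^{-1}(1+\|\hat h\|_{L^4}^2)(1+\|\hat m\|_{L^4}^2)$. Its expectation is at most $C/n$ by independence and (S.5). ∎

### S.2 Proof of Theorem 1

For (a), Lemma 1 shows that $M^{-1}\sum_r\hat v_r$ has mean squared error at most $C(N^{-1}+e^{-cL})$. Apply Chebyshev's inequality.

For (b), note that $|v_{rl}|\le B^2\le T/2$. Clipping does not increase $|\hat v_{rl}-v_{rl}|$, and it changes $\hat v_{rl}$ by at most $2(\hat v_{rl}-v_{rl})^2/T$. Lemma 1, Bernstein's inequality and a union bound give

$$\Big\|\hat v-M^{-1}\sum_rv_r\Big\|_\infty\le C\big\{\sqrt{\log(2q)/N}+e^{-cL}\big\}$$

with probability at least $1-1/(10q)$. Apply Hoeffding's inequality to the target averages as well. With probability at least $1-1/(5q)$, the smooth part of (2) then has gradient of sup-norm at most $\lambda/2$ at $\bar\beta$, and $\widehat\Sigma=\widehat{\mathbb E}_{\mathcal T}XX^\top$ is entrywise within $\lambda$ of its mean.

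Let $S$ be the support of $\bar\beta$. Suppose $\|u\|_1\le1$ and the objective at $\bar\beta+u$ is no larger than at $\bar\beta$. Since $g'\ge c$ on $[-2B,2B]$,

$$c\,u^\top\widehat\Sigma u+\tfrac\lambda2\|u_{S^c}\|_1\le\tfrac{3\lambda}2\|u_S\|_1.$$

Hence $\|u\|_1\le4\sqrt{s_\beta}\|u\|_2$, and $u^\top\widehat\Sigma u\ge(B^{-1}-16s_\beta\lambda)\|u\|_2^2\ge\|u\|_2^2/(2B)$. It follows that

$$\|u\|_2\le C\sqrt{s_\beta}\lambda,\qquad \|u\|_1\le Cs_\beta\lambda<1.$$

The sublevel set is convex, contains $u=0$ and misses $\{\|u\|_1=1\}$. It therefore lies inside the unit $\ell_1$ ball. A minimizer exists, and every minimizer satisfies the bound. ∎

### S.3 Proof of Theorem 2

We use Le Cam's bound in the following form. If two priors have common means $\theta_0$ and $\theta_1$, and the resulting data laws are within total variation distance $1/2$, then $\mathcal R\ge|\theta_1-\theta_0|/2$.

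We also use two classical inequalities of Bernstein and Markov (DeVore and Lorentz, 1993, Chapter 4). Let $R$ be a polynomial of degree at most $D$, bounded by $S$ on a real interval $I$ with midpoint $x_I$. Then

$$|R(z)|\le S\Big(1+\frac{4|z-x_I|}{|I|}\Big)^D\quad(z\in\mathbb C),\qquad \max_I|R'|\le\frac{2D^2S}{|I|}.\tag{S.7}$$

It suffices to treat $d=2$. For larger $d$, append independent random signs to $W$ in both populations.

**Step 1: the covariate values.** Take a prime $p$ with $16^K<p\le2\cdot16^K$. There are at most $4^K$ vectors $\nu\in\mathbb Z_{\ge0}^K$ with $\sum_k\nu_k<K$. For $a$ uniform on $\{0,\dots,p-1\}^K$, two distinct such vectors give the same value of $\nu^\top a$ modulo $p$ with probability $1/p$.

We can therefore fix $a$ so that all these residues are distinct. In particular, the $a_k$ are distinct and nonzero. Call the points $a_1/p,\dots,a_K/p$ *rare*.

**Step 2: the laws.** Let $0<\epsilon\le1/(2K)$. The target law $Q$ puts mass $\epsilon$ on each rare point and mass $(1-K\epsilon)/2$ on each of $0$ and $1$. For $\alpha\in[0,1]$, the source law is

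$$P_\alpha(w)=e^{-\alpha w}Q(w)/c_\alpha,$$

where $c_\alpha\in[e^{-1},1]$ normalizes. For $u\in[-1,1]^K$, the binary outcome has mean $(1+u_k)/2$ at $a_k/p$ and mean $1/2$ at $0$ and $1$.

The density ratio is $c_\alpha e^{\alpha w}\le e$. Both $0$ and $1$ have source mass at least $1/(4e)$, so $\lambda_{\min}(\mathbb E\Phi\Phi^\top)\ge(3-\sqrt5)/(8e)>1/30$. Assumptions 1 and 2 therefore hold, and

$$\theta=\frac12+\frac\epsilon2\sum_ku_k.$$

Define

$$\mathcal U=\Big\{u\in[-\tfrac12,\tfrac12]^K:\sum_ku_k=0\Big\},\qquad \Gamma=(np+1)(5K)^K(17p)^{np},\qquad \delta=\frac1{2K^2\Gamma}.$$

The value of $\theta$ is $1/2$ on $\mathcal U$ and $1/2+K\epsilon\delta/2$ on $\mathcal U+\delta\mathbf 1$.

**Step 3: matching the mixtures.** Let $\mathcal E$ be the event that fewer than $K$ of a subgroup's source draws are rare. Consider the conditional laws of its source sample given $\mathcal E$. We claim that some mixture of these laws over $[0,1]\times\mathcal U$ equals some mixture over $[0,1]\times(\mathcal U+\delta\mathbf1)$.

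Suppose not. The two sets of mixtures are compact and convex in a finite-dimensional space, so they can be strictly separated. After subtracting a constant, we obtain a function $f$ on $\mathcal E$ whose conditional mean is positive on the first family and negative on the second.

Put $t=e^{-\alpha/p}\in I=[e^{-1/p},1]$. Grouping samples by $j=p\sum_iW_i$, write

$$F(t,u):=c_\alpha^n\,\mathbb E_{\alpha,u}(f\,\mathbb I_{\mathcal E})=\sum_{j=0}^{np}t^jF_j(u).$$

Then

$$F(t,u)>0>F(t,u+\delta\mathbf1)\qquad(t\in I,\ u\in\mathcal U).\tag{S.8}$$

On $\mathcal E$, the residue of $j$ modulo $p$ determines how often each rare point occurs, and at least one rare point does not occur. Thus **each $F_j$ is a polynomial of degree less than $K$ that omits at least one coordinate of $u$.**

Let $S=\max_{I\times\mathcal U}F>0$. Since $|I|\ge1/(2p)$, inequality (S.7) bounds $F(\cdot,u)$ by $S(17p)^{np}$ on the unit circle when $u\in\mathcal U$. Cauchy's estimate gives

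$$|F_j(u)|\le S(17p)^{np}\qquad(u\in\mathcal U).$$

Any point of $[-1/(2K),1/(2K)]^K$ can be moved into $\mathcal U$ by changing only the coordinate that $F_j$ omits. The same bound therefore holds on this cube. Applying (S.7) along lines through the origin extends it to $[-1,1]^K$ at the cost of a factor $(5K)^K$. Summing over $j$,

$$|F|\le\Gamma S\quad\text{on }I\times[-1,1]^K.$$

Now take $(t,u)\in I\times\mathcal U$ with $F(t,u)=S$. Markov's inequality for $x\mapsto F(t,u+x\mathbf1)$ on $[-1/2,1/2]$ gives

$$F(t,u+\delta\mathbf1)\ge S-2K^2\Gamma S\delta=0.$$

This contradicts (S.8) and proves the claim.

**Step 4: conclusion.** Draw the parameters of the $M$ subgroups independently from one of the two mixing distributions. Under either choice, all subgroups have exactly the same $\theta$, and the target draws have law $Q$.

Conditioning on $\mathcal E$ changes a source law by at most

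$$\mathbb P(\mathcal E^c)\le\binom nK(eK\epsilon)^K\le(e^2n\epsilon)^K$$

in total variation. The two full data laws are therefore within $2M(e^2n\epsilon)^K$. This is at most $1/2$ for $\epsilon=(4M)^{-1/K}/(e^2nK)$, so $\mathcal R\ge K\epsilon\delta/4$. Since $\log(1/\delta)\le C^Kn$, the first bound follows.

For the second bound, take $K=n+1$ and $\epsilon=1/(2K)$. Then $\mathcal E^c$ is empty, the two data laws coincide, and $\mathcal R\ge\delta/8\ge\exp(-C^n)$ after enlarging $C$. ∎

### S.4 Proof of Theorem 3

**Step 1: stability of the nodes.** Each of the $2^j$ factors of $\omega_V$ has absolute value at most $1/2$. A design with $j=K$ thus covers every cell.

Moving all variables from the midpoints within their cells changes each factor by at most $\epsilon/2$. It changes the product by at most $2^j2^{1-2^j}\epsilon/2\le\epsilon/2$. Hence, whenever $\chi=1$:

- on a covered cell, $|\omega_V|\le2\epsilon$ for the chosen $V$;
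- on an uncovered cell, $|\omega_V|\ge\epsilon/2$ for every $V$.

We claim that, for an admissible design with $\chi=1$,

$$\prod_{U'\ne U}\frac{|\sigma_U-\sigma_{U'}|}{12BK}\ge(\epsilon/2)^j\qquad\text{for every }U.\tag{S.9}$$

This is trivial for $j=0$. Complementing all subsets only changes the signs of the differences, so we may assume $U=V\cup\{j\}$ with $V\subseteq\{1,\dots,j-1\}$.

By induction, the factors with $j\in U'$ have product at least $(\epsilon/2)^{j-1}$. The remaining factors have product $|\omega_V(w_j)|$ for the design $(A_0,\dots,A_{j-1})$, evaluated at $w_0=z_j$, $\tilde w_k=w_k$ and $\tilde z_k=z_k$. This is at least $\epsilon/2$, because that design does not cover $A_j$. This proves (S.9).

Consequently $|\mathcal L_U(t_V(w))|\le(2/\epsilon)^K$ and $|\hat h|\le(4/\epsilon)^K$.

**Step 2: bias within a subgroup.** Fix $r$, and write $h=h_r^\star$ and $P$ for the source law of $W$. For any bounded function $f$ of the slots,

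$$\mathbb Ef[I]=\int f\prod_{x\in I}h(x)\,dP^{\otimes},$$

where $P^\otimes$ is the product law over the slots. In particular,

$$\mu_r:=\mathbb E\hat\mu=P_r(A_0)^{K+1}Q_r(A_0)^K\prod_{k=1}^jP_r(A_k)Q_r(A_k).\tag{S.10}$$

Also $u_r:=\mathbb E\hat u=\mu_rQ_r(\text{uncovered cells})$.

Suppose the density ratio model is correct, with slope $\alpha$. The definition of $I_{U,V}$ gives

$$\prod_{x\in I_{U,V}}h(x)=h(w_0)\,e^{\alpha(\sigma_U-\tilde\sigma_V)}\prod_{x\in I_0}h(x).$$

For covered $w$, it follows that

$$\mathbb E\hat h(w)=\int\chi\Big\{\prod_{x\in I_0}h(x)\Big\}h(w_0)e^{-\alpha\tilde\sigma_V}\sum_U\mathcal L_U(t_V(w))e^{\alpha\sigma_U}\,dP^\otimes.$$

The sum is the Lagrange interpolant of $t\mapsto e^{\alpha t}$, evaluated at $t_V(w)$. All the points involved lie in $[-4BK,4BK]$, so the interpolation error is at most

$$e^{4B^2K}\frac{(12B^2K)^{2^j}}{(2^j)!}|\omega_V(w)|\le2e^{16B^2K}\epsilon.$$

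Moreover, $h(w_0)e^{-\alpha\tilde\sigma_V}e^{\alpha t_V(w)}=h(w)$ and $h(w_0)e^{-\alpha\tilde\sigma_V}\le Be^{2B^2K}$. Therefore

$$|\mathbb E\hat h(w)-\mu_rh(w)|\le C^K\epsilon\mu_r\qquad\text{for covered }w.\tag{S.11}$$

Now allow either model to be the correct one. Let $e_r=\mathbb E\hat e=2{\rm Var}_P(W)\ge2/B$. Independence of the three steps of Algorithm 2 gives

$$\mathbb E(T_1-\theta T_2)=\int(\mathbb E\hat h-\mu_rh)(e_rm_r^\star-\mathbb E\hat m)\,dP.$$

If $m_r^\star$ is linear, the second factor vanishes. Otherwise that factor is bounded and (S.11) holds, while the uncovered cells contribute at most $Cu_r$. In both cases,

$$|\mathbb E(T_1-\theta T_2)|\le C^K\epsilon\mu_r+Cu_r,\qquad \mathbb ET_2\ge2\mu_r/B.\tag{S.12}$$

**Step 3: a good design exists.** Write $\bar\mu={\rm av}(\mu_r)$ and $\bar u={\rm av}(u_r)$. Choose $A_0$ with ${\rm av}\{Q_r(A_0)\}\ge1/J$. Since $P_r\ge Q_r/B$, Jensen's inequality shows that the design $(A_0)$ has $\bar\mu\ge(BJ)^{-2K-1}$.

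If the current design has $\bar u>\epsilon\bar\mu$, some uncovered cell $A$ satisfies ${\rm av}\{\mu_rQ_r(A)\}\ge\epsilon\bar\mu/J$. Append this cell. The design remains admissible. By (S.10) and Cauchy–Schwarz, the new value of $\bar\mu$ is at least

$$B^{-1}{\rm av}\{\mu_rQ_r(A)^2\}\ge\frac{\epsilon^2}{BJ^2}\,\bar\mu.$$

The process stops after at most $K$ additions, because every cell is then covered. It ends with an admissible design for which $\bar\mu\ge\mu_*$ and $\bar u\le\epsilon\bar\mu$.

**Step 4: selection.** There are at most $(K+1)J^{K+1}$ designs. Each of $\hat\mu,\hat u,T_1,T_2$ is bounded by $C(4/\epsilon)^K$. These two quantities and $1/(\epsilon\mu_*)$ are all at most $\exp(CK2^K)$.

By Hoeffding's inequality and the condition on $M$, with probability at least $4/5$ all four averages are within $\epsilon\mu_*/(8B)$ of their means, simultaneously for all admissible designs. On this event, the design from Step 3 passes the selection rule. Any design that passes has $\bar\mu\ge\mu_*/4$ and $\bar u\le4\epsilon\bar\mu$. By (S.12), the selected design satisfies

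$${\rm av}(T_2)\ge\bar\mu/B,\qquad |{\rm av}(T_1)-\theta\,{\rm av}(T_2)|\le C^K\epsilon\bar\mu.$$

Thus $|\hat\theta-\theta|\le C^K\epsilon$, after enlarging $C$. ∎

### S.5 Proof of Proposition 1

Put $y=\frac12\sqrt{d/(Ms^2)}$ and $\epsilon^2=\min\{\log(1+y)/(2n),\,1/(4s^2)\}$. In every source, let $W$ be uniform on $\{-1,1\}^{d-1}$. Under the null, the target has the same law and $Y$ is an independent Bernoulli$(1/2)$ variable.

For the alternative, form $s$ disjoint sets of $D=\lfloor(d-1)/s\rfloor\ge d/(2s)$ coordinates. Independently in each subgroup, draw one coordinate $j_i$ from each set and one sign $\varsigma_i$, all uniformly. Set

$$h^\star=\prod_{i=1}^s(1+\epsilon\varsigma_iW_{j_i}),\qquad m^\star=\frac12\Big(1+\epsilon\sum_{i=1}^s\varsigma_iW_{j_i}\Big),$$

with $Y$ binary. The ratio is log-linear in $W$. Since $s\epsilon\le1/2$, Assumptions 1 and 2 hold. Every subgroup has $\theta=(1+s\epsilon^2)/2$.

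For two independent draws from the prior, let $O_i$ be the product of their $i$th signs if their $i$th coordinates agree, and zero otherwise. Under the null, the inner product of the two likelihood ratios for one subgroup is

$$\Big(1+\epsilon^2\sum_iO_i\Big)^n\prod_i(1+\epsilon^2O_i)^n\le\exp\Big(2n\epsilon^2\sum_iO_i\Big).$$

For the full data, therefore,

$$1+\chi^2\le\Big\{1+\frac{\cosh(2n\epsilon^2)-1}D\Big\}^{Ms}\le\exp\Big(\frac{Msy^2}{2D}\Big)\le e^{1/4}.$$

The total variation distance is below $1/2$, so $\mathcal R\ge s\epsilon^2/4$. The result follows from $2\log(1+y)\ge\log(1+2y)$. ∎

### S.6 Proofs of the corollaries

Let $x=(\log M)/n$ exceed a large constant. Apply Theorem 2 with $K=\lfloor\log x/(2\log C)\rfloor$, where $C$ is the constant in that theorem. This gives

$$\log(1/\mathcal R)\le n\sqrt x+\frac{\log M}K\le\frac{C'\log M}{\log x}.\tag{S.13}$$

**Corollary 2.** Part 1 follows from (S.13). It also shows that the pooled rate requires $\log M=O(n)$. Proposition 1 with $s=1$ gives

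$$\sqrt N\,\mathcal R\ge c\min\big(\sqrt{d/n},\sqrt{M/n}\big),$$

which completes part 2. For part 3, apply Theorem 1(a) with $L=\lceil C\log N\rceil$. For fixed $d$, use $L=\lfloor n/(C_0d^2)\rfloor$ instead.

**Corollary 1.** The upper bound in part 1 has just been proved. For the lower bound, take equal source and target covariate laws and an independent Bernoulli outcome with mean $1/2$ or $1/2+cN^{-1/2}$.

In part 2, $x\ge(\log M)^{1-a}$, so (S.13) gives the lower bound. For the upper bound, apply Theorem 3 with

$$K=\Big\lfloor\log_2\frac{\log M}{C''\log\log M}\Big\rfloor$$

for a large constant $C''$. For large $M$, both $4K+4\le6\log\log M$ and $CK2^K\le\log M$ hold.

In part 3, the lower bound is the second bound of Theorem 2. The upper bound is Theorem 3 with $K=\lfloor n/12\rfloor$. ∎

## References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *Journal of the Royal Statistical Society B* 32.

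Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. *SERIEs* 14.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research* 17.

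Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Smucler, E., Rotnitzky, A. and Robins, J. M. (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.

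Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Annals of Statistics* 48.

Tao, T. and Vu, V. (2006). *Additive Combinatorics*. Cambridge University Press.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Zhou, D., Li, M., Wang, Y., Cai, T. and Liu, M. (2026). Domain adaptation targeting heterogeneous and imbalanced subgroups. *Journal of Machine Learning Research* 27. arXiv:2410.06484.
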